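# A CLASSIFICATION OF PERIODIC SCHEDULES FOR THE PARTIALLY SIMULTANEOUS HILDRETH METHOD IN THE INFEASIBLE CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partially simultaneous Hildreth algorithm is applied to possibly infeasible linear inequalities. Groups of rows are processed by a periodic schedule, with relaxation parameters in $(0,2)$. We prove that a schedule gives convergence to a cycle for all systems, of all dimensions and group sizes, if and only if it is fully simultaneous with fixed weights or uses each group once per period. Under every other schedule, a suitable system makes a linear image of the iterates follow any prescribed continuous vector field on a ball to any accuracy, and an open set of systems has bounded runs which are not asymptotically periodic. Such runs also exist for Hildreth's method with symmetric sweeps, and for Dykstra's algorithm on polytopes in every noncyclic periodic order without immediate repetitions.

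*AMS Subject Classification:* 65F10, 90C20, 37N40.
*Key words:* Quadratic programming, infeasible system, almost cyclic control, Dykstra's algorithm.

## 1. Introduction

Hildreth's method [8] projects a point onto the solution set of $Ax\le b$ using one row of $A$ at a time. Systems built from measured data are often infeasible, and the user may not know this in advance. One therefore wants to know what the method does when there is no solution.

For projection methods which keep no multipliers, the classical answer is *cyclic convergence*: if the rows are taken periodically, the iterates approach a periodic sequence. See Gubin, Polyak and Raik [7], Eggermont, Herman and Lent [6], and the review of Censor and Zaknoon [5]. For recent results on boundedness under arbitrary orders, see [1] and [17].

In the feasible case Hildreth's method tolerates very general controls. Lent and Censor [13] allowed relaxation and almost cyclic control, and Iusem and De Pierro [10] gave a simultaneous version. Yang [19] united the two in a partially simultaneous algorithm, whose blocks may overlap and whose weights and relaxations may vary. For Dykstra's extension to convex sets [3], noncyclic orders are treated by Hundal and Deutsch [9] and Pang [16].

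Less is known in the infeasible case. The simultaneous version converges to the least squares solution of minimum norm [10], and Dykstra's algorithm for two sets is analyzed in [11] and [2]. Yang recalls the result of [10], but his own theorem assumes feasibility. This raises the question of how much of the freedom in his algorithm survives without that assumption.

We answer this question for periodic schedules. Exactly two kinds are safe, the simultaneous and the cyclic ones (Theorem 1). The main contribution is the necessity. Every other schedule, however small its relaxation parameters, can imitate arbitrary differential equations (Theorem 2). We know of no earlier example in which Hildreth's or Dykstra's algorithm with a periodic control has a bounded run that is not asymptotically periodic. Theorem 2 is in the spirit of Smale's theorem [18] on competing species, although the construction is different.

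The mechanism is as follows. A row used twice in a period can raise its multiplier at one use and return it to zero at the next. In between, the other rows act on a displaced point. The net effect is a nonlinear force which need not be a gradient. Infeasibility supplies a permanent oscillation, which triggers this effect in every period.

Section 2 describes the algorithm. Section 3 states the classification and proves sufficiency, and Section 4 proves necessity. Section 5 treats Dykstra's algorithm and symmetric sweeps.

## 2. The algorithm and its periodic schedules

Let $A$ be an $m\times n$ matrix with nonzero rows $a_i$, and let $b\in R^m$, $w\in R^n$. The problem is to minimize $\frac12\|x-w\|^2$ subject to $Ax\le b$. A translation reduces it to the case $w=0$ considered in [19]. We write $[\,\cdot\,]^+$ for the componentwise positive part.

**Partially simultaneous algorithm** [19].

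*Initialization:* $z^{(0)}\in R^m_+$.

*Typical step:*
$$x^{(k)}=w-A^tz^{(k)},\qquad z_i^{(k+1)}=\Big[z_i^{(k)}+t_i^{(k)}\,\frac{\langle a_i,x^{(k)}\rangle-b_i}{\|a_i\|^2}\Big]^+. \tag{2.1}$$

Here $t_i^{(k)}=r^{(k)}\lambda_i^{(k)}$, where $r^{(k)}$ is the relaxation parameter and the weights $\lambda_i^{(k)}\ge0$ sum to one. Row $i$ is *used* at step $k$ if $t_i^{(k)}>0$. The corresponding method without multipliers is
$$\bar x^{(k+1)}=T_k\bar x^{(k)},\qquad T_kx\equiv x-\sum_i t_i^{(k)}\frac{[\langle a_i,x\rangle-b_i]^+}{\|a_i\|^2}\,a_i. \tag{2.2}$$

DEFINITION 1. A *schedule* consists of $s$ periodic nonnegative sequences $\{\tau_g^{(k)}\}_{k\ge0}$, $g=1,\dots,s$, called *profiles*. None is identically zero, and $0<\sum_g\tau_g^{(k)}<2$ for all $k$. Their least common period is denoted by $p$.

A *realization* of the schedule consists of a system $Ax\le b$ of any size, a partition of its rows into nonempty groups $G_1,\dots,G_s$, and *shares* $\sigma_i>0$ which sum to one in each group. The algorithm is run with
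$$t_i^{(k)}=\sigma_i\tau_g^{(k)}\qquad(i\in G_g).$$

DEFINITION 2. A schedule is *simultaneous* if all its profiles are proportional. It is *cyclic* if each profile has exactly one nonzero term among $p$ consecutive terms.

DEFINITION 3. A sequence is *asymptotically periodic* if its difference from some periodic sequence tends to zero. It is *cyclically convergent* if that periodic sequence has period $p$. A *cycle* is a $p$-periodic solution of (2.2).

REMARK 1. Every realization satisfies the assumptions on control, weights and relaxations in [19, Theorem 1]. Conversely, every periodic choice allowed there is a realization with one row in each group.

REMARK 2. The following schedules are neither simultaneous nor cyclic:

- two overlapping blocks $G_1\cup G_2$ and $G_2\cup G_3$, used alternately;
- three disjoint blocks in the order $1,2,3,2,\dots$;
- two disjoint blocks used alternately, with one relaxation parameter in odd sweeps and a different one in even sweeps.

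## 3. Classification theorem

THEOREM 1. *Let a schedule be given.*

(a) *Assumption: the schedule is simultaneous or cyclic.*

*Conclusion: for every realization, every $w$ and every $z^{(0)}\ge0$, the sequence $\{x^{(k)}\}$ is cyclically convergent. It approaches the cycle whose initial point is nearest to $w$.*

(b) *Assumption: the schedule is neither simultaneous nor cyclic.*

*Conclusion: there are a realization with equal shares and a segment $\Sigma\subset R^n$ such that the following holds, with $z^{(0)}=0$, for its data $(A,b)$ and for all sufficiently close data. For every $w$ in a neighborhood of $\Sigma$, the sequence $\{x^{(k)}\}$ is bounded and not cyclically convergent. For uncountably many $w\in\Sigma$ it is not asymptotically periodic.*

This section proves (a). We subtract the linear growth of the multipliers, an idea familiar from the infeasible cases in [10], [11] and [2], and then use the dual ascent estimate of [13] and [19].

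Positive rescaling of an inequality only rescales its multiplier, so in this section we take $\|a_i\|=1$. Sums at step $k$ extend over the rows used at that step. The Cauchy–Schwarz inequality gives
$$\Big\|\sum d_ia_i\Big\|^2\le r^{(k)}\sum d_i^2/t_i^{(k)}\qquad\text{for all real } d_i. \tag{3.1}$$

LEMMA 1. *For any realization of any schedule:*

(a) *With $s_i=[\langle a_i,x\rangle-b_i]^+-[\langle a_i,y\rangle-b_i]^+$,*
$$\|T_kx-T_ky\|^2\le\|x-y\|^2-(2-r^{(k)})\sum t_i^{(k)}s_i^2 .$$

(b) *Every finite composition $T$ of the maps $T_k$ has a fixed point.*

*Proof.* (a) Expand the square, and use (3.1) and $s_i\langle a_i,x-y\rangle\ge s_i^2$.

(b) Now put $s_i=[\langle a_i,x\rangle-b_i]^+$. In the same way,
$$\|T_kx\|^2\le\|x\|^2-\sum t_i^{(k)}\big((2-r^{(k)})s_i^2+2b_is_i\big).$$
Hence $\|Tx\|^2\le\|x\|^2+C$ for a constant $C$. For $0<\lambda<1$ the contraction $\lambda T$ has a fixed point $x_\lambda$, and $(1-\lambda^2)\|Tx_\lambda\|^2\le C$. Thus $x_\lambda-Tx_\lambda=-(1-\lambda)Tx_\lambda\to0$ as $\lambda\to1$.

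The map $T$ is affine on each of finitely many polyhedra covering $R^n$. So the range of $I-T$ is closed, and it contains $0$. ∎

Assume for the rest of this section that the schedule is simultaneous or cyclic. Then there is a cycle $\{\bar x^{(k)}\}$ for which
$$\rho_i\equiv\langle a_i,\bar x^{(k)}\rangle-b_i$$
has the same value at all steps that use row $i$. In the cyclic case any cycle will do. In the simultaneous case all $T_k$ have the same fixed points, and we take a constant cycle.

By Lemma 1(a), any two cycles have the same positive residuals at every use of every row. The cycles are therefore exactly the sequences $\{\bar x^{(k)}+e\}$ with $e$ in the polyhedron
$$S_0\equiv\{e\mid \langle a_i,e\rangle=0\text{ if }\rho_i>0,\quad \langle a_i,e\rangle\le-\rho_i\text{ if }\rho_i\le0\}.$$
Put $\rho_i^\pm=[\pm\rho_i]^+$ and
$$e^{(k)}=x^{(k)}-\bar x^{(k)},\qquad g_i^{(k)}=\langle a_i,e^{(k)}\rangle-\rho_i^-,\qquad d_i^{(k)}=z_i^{(k+1)}-z_i^{(k)}-t_i^{(k)}\rho_i^+ .$$
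From (2.1) and (2.2),
$$e^{(k+1)}=e^{(k)}-A^td^{(k)},\qquad d_i^{(k)}=\max\{-z_i^{(k)}-t_i^{(k)}\rho_i^+,\ t_i^{(k)}g_i^{(k)}\}. \tag{3.2}$$

LEMMA 2. *The sequence $\{e^{(k)}\}$ is bounded, and $d^{(k)}\to0$.*

*Proof.* The first entry of the maximum in (3.2) is nonpositive. So for a used row either $d_i=t_ig_i$ or $t_ig_i<d_i\le0$, and in both cases $d_ig_i\ge d_i^2/t_i$. Let $F_k=\frac12\|e^{(k)}\|^2+\langle\rho^-,z^{(k)}\rangle\ge0$. Since $\rho_i^+\rho_i^-=0$, (3.1) gives
$$F_{k+1}-F_k=-\langle d^{(k)},g^{(k)}\rangle+\tfrac12\|A^td^{(k)}\|^2\le-\Big(1-\frac{r^{(k)}}2\Big)\sum\frac{(d_i^{(k)})^2}{t_i^{(k)}}.$$
The parameters are periodic, so both assertions follow. ∎

*Proof of Theorem* 1(a). For large $k$, let $k'<k$ be the last step that used row $i$. Then $k-k'\le p$, so $g_i^{(k)}-g_i^{(k')}\to0$ by Lemma 2. By (3.2), $t_i^{(k')}g_i^{(k')}\le d_i^{(k')}$, with equality if $z_i^{(k)}=z_i^{(k'+1)}>0$. Hence $\limsup g_i^{(k)}\le0$, and $g_i^{(k)}\to0$ along those $k$ for which $z_i^{(k)}>0$. If $\rho_i>0$, then $z_i^{(k)}\ge t_i^{(k')}\rho_i+d_i^{(k')}>0$ for all large $k$.

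Let $e^*$ be a cluster point of $\{e^{(k)}\}$. Pass to a subsequence converging to $e^*$ on which $Q=\{i\mid z_i^{(k)}>0\}$ is constant. We have shown that $Q$ contains every $i$ with $\rho_i>0$, that $e^*\in S_0$, and that the constraints of $S_0$ indexed by $Q$ are active at $e^*$. Moreover
$$w-\bar x^{(0)}-e^{(k)}=\sum_{i=1}^m\Big(z_i^{(k)}-\rho_i^+\sum_{l<k}t_i^{(l)}\Big)a_i .$$
This is a combination of the $a_i$, $i\in Q$, whose coefficients are nonnegative when $\rho_i\le0$. Such combinations form a closed cone contained in the normal cone of $S_0$ at $e^*$. Therefore $e^*$ is the projection of $w-\bar x^{(0)}$ onto $S_0$. The bounded sequence $\{e^{(k)}\}$ thus converges to this projection. ∎

REMARK 3. Part (a) gives a repair for any periodic schedule: keep a separate multiplier for each use of a row within the period. This amounts to duplicating rows. It makes the schedule cyclic and leaves the maps $T_k$ unchanged.

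## 4. Nonconvergence under all other schedules

Theorem 1(b) will follow from a stronger statement.

THEOREM 2. *Assumptions: the schedule is neither simultaneous nor cyclic, $B\subset R^d$ is a closed ball, $f:B\to R^d$ is continuous, and $\delta>0$.*

*Conclusion: there are a realization with equal shares, a linear map $L:R^n\to R^d$, an injective affine map $u\mapsto w(u)\in R^n$, an integer $k_0$ and a number $h\in(0,\delta)$ with the following property. Let $u\in B$, $w=w(u)$, $z^{(0)}=0$, and put $u^{(l)}=Lx^{(k_0+lp)}$. Then $\|u^{(0)}-u\|<\delta$, and*
$$\|u^{(l+1)}-u^{(l)}-hf(u^{(l)})\|<\delta h\qquad\text{whenever }u^{(0)},\dots,u^{(l)}\in B. \tag{4.1}$$
*If all $u^{(l)}$ lie in $B$, then $\{x^{(k)}\}$ is bounded. These assertions persist under all sufficiently small changes of $A$, $b$ and $w$, uniformly in $u\in B$.*

Only two groups will take part in the construction. Say that two profiles *alternate* if, after deletion of the steps at which both vanish, they have the forms $(c,0,c,0,\dots)$ and $(0,c',0,c',\dots)$.

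LEMMA 3. *A schedule which is neither simultaneous nor cyclic has two profiles which are not proportional and do not alternate.*

*Proof.* Suppose not, and divide the profiles into proportionality classes. There are $N\ge2$ classes, and profiles from different classes alternate. So each step belongs to exactly one class, and each profile is constant on its support. Between consecutive uses of one class, every other class is used exactly once. Thus each class recurs after exactly $N$ steps, and the schedule is cyclic, a contradiction. ∎

Number these two profiles $1$ and $2$. Delete the steps at which both vanish, and index the remaining steps of a period by *phases* $j$ modulo $P$. Divide the two profiles by their sums $S_1,S_2$ over a period. This gives $P$-periodic sequences $\alpha_j,\beta_j\ge0$ with
$$\alpha_j+\beta_j>0,\qquad \sum_j\alpha_j=\sum_j\beta_j=1.$$
Put
$$\kappa_j=\frac1{\alpha_j+\beta_j},\qquad\theta_j=\kappa_j\alpha_j,\qquad(\partial\varphi)(j)=\kappa_j\big(\varphi(j+1)-\varphi(j)\big).$$
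The sequence $\theta$ is not constant.

We first determine some oscillations which the two groups can generate. Let $\varsigma=\frac12\min\{1,S_1,S_2\}$.

DEFINITION 4. A *clock* is the $P$-periodic solution, in some Euclidean space, of
$$v(j+1)=v(j)-\alpha_j(M_1v(j)-c_1)-\beta_j(M_2v(j)-c_2),$$
where $M_1,M_2$ are symmetric positive definite and the *size* $\operatorname{tr}(M_1+M_2)$ is less than $\varsigma$. Its *signals* are the functions $j\mapsto\langle\ell,v(j)\rangle$, where $\ell$ is any vector. Let $\Phi$ be the linear span of the signals of all clocks of size less than $\varsigma/P$.

Each step of this recursion is a strict contraction. So the periodic solution exists, is unique, and depends continuously on the data. Since $\dim\Phi\le P$, a direct sum of at most $P$ clocks shows that every element of $\Phi$ is a signal of a single clock.

LEMMA 4. *The space $\Phi$ contains the constants. It is invariant under $\partial$ and under multiplication by $\theta$.*

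*Proof.* For small $\varepsilon>0$, the scalar data $M_1=M_2=c_1=c_2=\varepsilon$ give $v\equiv1$.

Choose a basis of $\Phi$ consisting of signals of clocks of size less than $\varsigma/P$, and let $\varphi=\langle\ell,v\rangle$ belong to it. Add a scalar coordinate $\xi$ to its clock, using the data
$$\begin{pmatrix}M_1&-\eta\ell\\-\eta\ell^t&\varepsilon\end{pmatrix},\qquad\begin{pmatrix}M_2&0\\0&\varepsilon\end{pmatrix},\qquad(c_1,0),\qquad(c_2,0).$$
Fix one $\varepsilon\in(0,\frac12)$ so small that the size remains less than $\varsigma/P$ for every member of the basis. For small $\eta\neq0$ we obtain a clock $(v_\eta,\xi_\eta)$. Its last equation reads
$$(\partial+\varepsilon)(\xi_\eta/\eta)=\theta\,\langle\ell,v_\eta\rangle .$$
The operator $\partial+\varepsilon$ is invertible on $P$-periodic functions, because $\xi(j+1)=(1-\varepsilon/\kappa_j)\xi(j)$ has no nonzero periodic solution.

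As $\eta\to0$ we have $v_\eta\to v$. Since $\Phi$ is closed, $(\partial+\varepsilon)^{-1}\theta\Phi\subset\Phi$. Interchanging the two groups gives $(\partial+\varepsilon)^{-1}(1-\theta)\Phi\subset\Phi$. Adding and comparing dimensions, we get $(\partial+\varepsilon)^{-1}\Phi=\Phi$. Hence $\partial\Phi\subset\Phi$, and then $\theta\Phi\subset\Phi$. ∎

Let $K=\{j\mid\alpha_j>0\}$. For $j\in K$, let $j'>j$ be the next phase in $K$, and put
$$\omega_j=\sum_{l=j+1}^{j'}(\beta_l-\alpha_l).$$

LEMMA 5. *After interchanging the two groups if necessary, there is $\varphi\in\Phi$ with $\max_K\varphi=0$ such that the numbers $\omega_j$, for $j\in Z\equiv\{j\in K\mid\varphi(j)=0\}$, are all positive or all negative.*

*Proof.* Since constants may be subtracted, only the set where $\varphi$ is maximal on $K$ matters. Let $\chi_a$ be the indicator of $\{j\mid\theta_j=a\}$. It is a polynomial in $\theta$. By Lemma 4, for $a\ne a'$ and $\psi\in\Phi$, the space $\Phi$ contains $\chi_a\partial(\chi_{a'}\psi)$, which is the function
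$$j\mapsto\kappa_j\,\chi_a(j)\,\chi_{a'}(j+1)\,\psi(j+1). \tag{4.2}$$

*Case 1: $\theta$ takes a value $a\in(0,1)$.* Take $a=\frac12$ if this value occurs. Since $\theta$ is not constant, $a$ is somewhere followed by a value $a'\ne a$, and necessarily $a'\neq\frac12$. Interchanging the groups if necessary, assume $a'>\frac12$. Take (4.2) with $\psi=1$. It is nonnegative, nonzero and supported in $K$. On its support, $j'=j+1$ and $\omega_j=\beta_{j+1}-\alpha_{j+1}<0$.

*Case 2: $\theta$ takes only the values $0$ and $1$, and two consecutive values agree.* We may assume these two values are $1$. Take the function $-\kappa_j\chi_1(j)\chi_0(j+1)$. It is maximal on $K$ exactly where $\theta_{j+1}=1$, and there $\omega_j=-\alpha_{j+1}<0$.

*Case 3: $\theta$ takes the values $0$ and $1$ alternately.* Then $\kappa$ is not constant, because the profiles do not alternate. Adding (4.2) for $(a,a')=(0,1)$ and $(1,0)$ shows that $\Phi$ is invariant under $\psi\mapsto\kappa\,\psi(\cdot+1)$. Subtracting $\partial$ shows that it is invariant under multiplication by $\kappa$. It is therefore invariant under division by $\kappa$, and under the shift.

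So $\Phi$ contains $j\mapsto1/\kappa_{j+1}-1/\kappa_{j+2}$. This function is nonzero and has sum zero, so it is positive at some phase. We may assume that this phase is in $K$. On $K$ the function equals $\beta_{j+1}-\alpha_{j+2}=\omega_j$, so it has the required property. ∎

Since $\sum_K\omega_j=0$, the set $K\setminus Z$ is not empty. We can therefore define a periodic sequence $m_j$ by
$$m_{j+1}=m_j+\alpha_j\ \ (j\in Z),\qquad m_{j+1}=0\ \ (j\in K\setminus Z),\qquad m_{j+1}=m_j\ \ (j\notin K).$$
For $j\in K$ it is constant on the phases $j+1,\dots,j'$. Lemma 5 then gives
$$\gamma\equiv\sum_j(\beta_j-\alpha_j)m_j=\sum_{j\in Z}\omega_jm_{j+1}\ne0. \tag{4.3}$$

*Proof of Theorem* 2. We study a model recursion first, and then show that it is an instance of (2.1).

*Step 1: the model.* Fix a clock $v$ in $R^e$, with data $M_1,M_2,c_1,c_2$, such that $\varphi=\langle\ell,v\rangle$ is the function of Lemma 5.

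The functions $u\mapsto[\langle a,u\rangle-c]^+$, with $a\in R^d$ and $c\in R$, span a dense subspace of $C(B)$ [14]. So there are a $d\times q$ matrix $V$, a $q\times d$ matrix $W$ and $b_0\in R^q$ with
$$\|V[Wu-b_0]^+-f(u)\|<\delta/2\qquad(u\in B).$$
We shall choose a large $R>0$, and then small numbers $\nu,\varepsilon,\eta\in(0,1)$, in this order. Put $\mu=\nu^2$ and $H=V/(\mu\gamma)$. Let $\mathbf 1\in R^q$ be the vector of ones. For $x=(x_1,x_2,x_3)\in R^d\times R^q\times R^e=R^n$ define
$$\begin{aligned}
Ex&=Wx_1+x_2+\eta\langle\ell,x_3\rangle\mathbf 1,\\
N_1x&=(0,\ \varepsilon x_2,\ M_1x_3),\\
N_2x&=\big(\varepsilon^2(\nu x_1+Hx_2),\ \varepsilon^2\nu^{-1}H^t(\nu x_1+Hx_2),\ M_2x_3\big).
\end{aligned}$$
The matrices $N_1,N_2$ are symmetric positive semidefinite. For $g=1,2$, the vector $\hat c_g=(0,0,Rc_g/\eta)$ lies in the range of $N_g$.

The model has state $(x,\zeta)\in R^n\times R^q_+$. A tilde denotes the value after the step at phase $j$:
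$$\begin{aligned}
\tilde\zeta&=[\zeta+\mu\alpha_j(Ex-b_0)]^+,\\
\tilde x&=x-E^t(\tilde\zeta-\zeta)-\alpha_j(N_1x-\hat c_1)-\beta_j(N_2x-\hat c_2).
\end{aligned} \tag{4.4}$$
Introduce the coordinates
$$y=x_2+\zeta,\qquad u=x_1+W^t\zeta-\varepsilon Hy,\qquad o=x_3-Rv(j)/\eta .$$
With $x_2=y-\zeta$ and $x_1=u+\varepsilon Hy-W^t\zeta$, the recursion (4.4) becomes
$$\begin{aligned}
\tilde\zeta&=\big[\zeta+\mu\alpha_j\big(Wx_1+x_2-b_0+(R\varphi(j)+\eta\langle\ell,o\rangle)\mathbf 1\big)\big]^+,\\
\tilde u&=u+\varepsilon^2\big((\alpha_j-\beta_j)Hx_2-\nu\beta_jx_1\big)+\varepsilon^3\nu^{-1}\beta_jHH^t(\nu x_1+Hx_2),\\
\tilde y&=y-\varepsilon\alpha_jx_2-\varepsilon^2\nu^{-1}\beta_jH^t(\nu x_1+Hx_2),\\
\tilde o&=(I-\alpha_jM_1-\beta_jM_2)o-\eta\langle\mathbf 1,\tilde\zeta-\zeta\rangle\ell .
\end{aligned} \tag{4.5}$$
These formulas also make sense at $\varepsilon=0$ and $\eta=0$. They are locally Lipschitz in $\varepsilon$, $\eta$ and the state.

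*Step 2: one period of the model.* Let $\Omega$ be the compact set
$$u\in B,\qquad\|y\|\le\nu,\qquad\|o\|\le1,\qquad\zeta=0 .$$
Fix $j_*\in K\setminus Z$. A *round* consists of $P$ consecutive steps ending with phase $j_*$. All estimates below are uniform on $\Omega$. Constants in $O(\cdot)$ do not depend on $\nu$, while those in $O_\nu(\cdot)$ may.

First take $\varepsilon=\eta=0$, and perform $P$ steps from $\Omega$, beginning at any phase. Then $u$ and $y$ are constant, and the argument of $[\,\cdot\,]^+$ is
$$\zeta+\mu\alpha_j\big(Wu-b_0+y-(I+WW^t)\zeta+R\varphi(j)\mathbf 1\big). \tag{4.6}$$
Since $\alpha_j\varphi(j)\le0$, we get $\|\tilde\zeta\|\le(1+C\mu)\|\zeta\|+C\mu$. Thus $\zeta=O(\mu)$, with a constant independent of $R$. We can therefore fix $R$, independently of $\nu$, so that all components of (4.6) are at most $-\mu$ when $j\in K\setminus Z$.

For $j\in Z$, (4.6) equals $\zeta+\mu\alpha_j(Wu-b_0)+O(\mu\nu)$. Also $[c[t]^++c't]^+=(c+c')[t]^+$ for $c,c'\ge0$. By induction, the value of $\zeta$ before phase $j$ of a round is
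$$\zeta(j)=\mu m_j[Wu-b_0]^++O(\mu\nu).$$

Next take $\varepsilon>0$ and $\eta=0$. During $P$ steps all variables differ by $O_\nu(\varepsilon)$ from their values for $\varepsilon=0$. Sum (4.5) over a round. Using $\sum\alpha_j=\sum\beta_j=1$ and (4.3), we find
$$\sum_j(\alpha_j-\beta_j)Hx_2(j)=\mu\gamma H[Wu-b_0]^++O(\nu)+O_\nu(\varepsilon).$$
Since $\mu\gamma H=V$, the values at the end of the round are
$$\begin{aligned}
u_{\rm end}&=u+\varepsilon^2\big(V[Wu-b_0]^++O(\nu)+O_\nu(\varepsilon)\big),\\
y_{\rm end}&=(1-\varepsilon)y+\varepsilon\,O(\nu^2)+O_\nu(\varepsilon^2).
\end{aligned}$$
Also $\|o_{\rm end}\|<1$.

Choose $\nu$ small, then $\varepsilon$ small, and put $h=\varepsilon^2<\delta$. Every round starting in $\Omega$ then satisfies:

(i) at its last step, all components of the argument of $[\,\cdot\,]^+$ are negative, so $\zeta_{\rm end}=0$;

(ii) $\|y_{\rm end}\|<\nu$ and $\|o_{\rm end}\|<1$;

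(iii) $\|u_{\rm end}-u-hf(u)\|<\delta h$.

Let $j_0$ be the first phase of the schedule. The *initial run* starts at $j_0$ with $u\in B$, $y=0$, $o=0$, $\zeta=0$, and ends with the first occurrence of $j_*$. For small $\varepsilon$ it satisfies (i), (ii) and $\|u_{\rm end}-u\|<\delta$.

All these inequalities are strict and hold on compact sets, so they remain true for a small $\eta>0$, which we now fix. Put
$$w(u)=(u,\,0,\,Rv(j_0)/\eta),\qquad Lx=x_1-\varepsilon Hx_2,$$
and let $k_0$ be the index of the iterate produced by the initial run. When $\zeta=0$ we have $Lx=u$. By (i) and (ii), each round starts in $\Omega$ as long as $u$ stays in $B$. This proves (4.1) and the boundedness assertion for the model.

*Step 3: the system of inequalities.* Say that a row $a$ of $G_g$ has *gain* $\mu'$ if its share is $\mu'\|a\|^2/S_g$. In (2.1) its residual is then multiplied by $\mu'\alpha_j$ if $g=1$, and by $\mu'\beta_j$ if $g=2$.

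Put the $q$ inequalities $Ex\le b_0$ in $G_1$, each with gain $\mu$. Their multipliers form the vector $\zeta$.

Let $\Gamma$ be a compact set containing all points $x$ reached in initial runs and in rounds starting in $\Omega$. For $g=1,2$, take an orthonormal eigenbasis of $N_g$. For each member $a$ with eigenvalue $\lambda>0$, put the two inequalities
$$\pm\langle a,x\rangle\le\pm\langle a,\hat c_g\rangle/\lambda-R'$$
in $G_g$, each with gain $\lambda/2$. Take $R'$ so large that both are strictly violated on $\Gamma$. Their updates are then never truncated by $[\,\cdot\,]^+$. Whatever their multipliers, such a pair in $G_1$ moves $x$ by
$$-\alpha_j\big(\lambda\langle a,x\rangle-\langle a,\hat c_1\rangle\big)a,$$
and similarly in $G_2$. Summing over the pairs gives the last two terms of (4.4).

The shares assigned so far total $(\operatorname{tr}N_1+\mu\operatorname{tr}EE^t)/S_1$ in $G_1$ and $(\operatorname{tr}N_2)/S_2$ in $G_2$. The clock has size less than $\varsigma$, so both totals are less than one if $\nu$ and $\varepsilon$ were taken small enough.

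Complete each of the $s$ groups by one more inequality, strictly satisfied on $\Gamma$, which receives the remaining share. The multipliers of these rows stay zero, and the deleted steps do not move $x$. Hence (2.1) reproduces the model.

*Step 4: equal shares and perturbations.* At the start of a round, all multipliers vanish except those of the strictly violated pairs, whose values do not affect the increments of $x$. So the motion during a round is determined by its starting point, which ranges over a compact set. It depends continuously on this point, on the data and on the shares. The same is true of the initial run.

Regard $u,y,o$ at the ends of rounds as fixed affine functions of $x$. All the conditions used in Steps 2 and 3 are then strict inequalities which persist under small changes of the shares, the data and $w$.

We may thus make all shares rational, with a common denominator $N$. Replace a row of share $n_i/N$ by $n_i$ copies of share $1/N$. Each copy carries the fraction $1/n_i$ of the old multiplier, so the iterates are unchanged and the strict inequalities still hold. Applying the persistence argument to this final system completes the proof. ∎

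It remains to choose a suitable vector field. We use Branicky's device [4] of two variables updated in alternate half-turns, together with the usual nested interval argument for horseshoes (see [12]).

*Proof of Theorem* 1(b). Write $u=(\varrho\cos\vartheta,\varrho\sin\vartheta,\xi,\psi)\in R^4$, and let $f$ be the locally Lipschitz field given by
$$\dot\varrho=\varrho(1-\varrho^2),\qquad\dot\vartheta=1,$$
$$\dot\psi=6[\varrho\sin\vartheta]^+(\sin2\pi\xi-\psi),\qquad\dot\xi=6[-\varrho\sin\vartheta]^+(\psi-\xi).$$
The region $|\varrho-1|\le\frac12$, $|\xi|\le2$, $|\psi|\le2$ is forward invariant. It lies in the interior of the ball $B$ of radius $4$ about the origin. Let $Q$ be its section $\vartheta=0$.

Consider a solution starting in $Q$ with $\xi=\xi_0$. During the first half-turn $\xi$ is constant, and $|\psi-\sin2\pi\xi_0|$ is multiplied by at most $e^{-6}$. During the second, $\psi$ is constant, and $|\xi-\psi|$ is multiplied by at most $e^{-6}$. So at time $2\pi$ both $\xi$ and $\psi$ are within $7e^{-6}<1/20$ of $\sin2\pi\xi_0$. At that time also $|\varrho-1|<\frac14$.

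Apply Theorem 2, and let
$$\Sigma=\{w(u)\mid u=(1,0,\xi_0,0),\ |\xi_0|\le1\}.$$
Fix data close to those obtained, and take $w$ close to the point of $\Sigma$ with parameter $\xi_0$. Let $U(t)$ be the polygonal curve with $U(lh)=u^{(l)}$. While its vertices lie in $B$, (4.1) and $h<\delta$ give $\|\dot U-f(U)\|\le C\delta$, where $C$ depends only on $f$.

By Gronwall's inequality, if $U$ is within $\delta$ of a point of $Q$, it stays within $O(\delta)$ of the exact solution from that point for the next $7$ units of time. For small $\delta$ it therefore returns to $Q$ after one turn. By induction, $U$ stays in $B$ forever, with $\varrho\ge\frac14$, and its angle increases at a rate of at least $\frac12$. Thus $\{x^{(k)}\}$ is bounded. The sequence $\{u^{(l)}\}$ does not converge, so $\{x^{(k)}\}$ is not cyclically convergent.

Now let $w\in\Sigma$. For $i\ge1$, let $\xi_i$ be the $\xi$-coordinate of $U$ when its angle reaches $2\pi i$. Each $\xi_i$ is a continuous function of $\xi_0$, and for small $\delta$ the preceding estimates give
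$$|\xi_{i+1}-\sin2\pi\xi_i|<1/10\qquad(i\ge0).$$
Let $I_+=[\frac14,\frac34]$ and $I_-=-I_+$. On each of these intervals $\sin2\pi\xi$ takes both values $1$ and $-1$. So if $\xi_i$ maps a closed interval onto $I_+$ or $I_-$, then $\xi_{i+1}$ maps one closed subinterval onto $I_+$ and another onto $I_-$. By nested intervals, for every sequence of signs $(s_i)$ there is $w\in\Sigma$ with $\xi_i\in I_{s_i}$ for all $i$.

Suppose that the run from such a $w$ is asymptotically periodic. Then $U$ approaches a periodic polygonal curve, whose angle increases at a rate of at least $\frac12$ and gains a multiple of $2\pi$ in each period. Hence $\{\xi_i\}$ is asymptotically periodic. Since $|\xi_i|\ge\frac14$, the signs $s_i$ are eventually periodic. There are uncountably many other sign sequences, and they give distinct points $w$. ∎

## 5. Dykstra's algorithm and symmetric sweeps

Dykstra's algorithm [3] for closed convex sets $C_1,\dots,C_s$ starts from a point $X^{(0)}$ and corrections $Y_1=\dots=Y_s=0$. At step $k$ it takes an index $g=g(k)$ and sets
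$$X^{(k+1)}=P_{C_g}(X^{(k)}+Y_g),\qquad Y_g\leftarrow X^{(k)}+Y_g-X^{(k+1)},$$
where $P_C$ is the projection onto $C$. An immediate repetition of an index changes nothing, so we exclude it.

THEOREM 3. *Assumptions: the order $g(k)$ is periodic, takes all the values $1,\dots,s$, and satisfies $g(k+1)\ne g(k)$. Some index occurs more than once in its least period.*

*Conclusion: there are nonempty polytopes $C_1,\dots,C_s$ in a Euclidean space and a starting point for which Dykstra's iterates are not asymptotically periodic.*

*Proof.* Let $\tau_g^{(k)}=1$ if $g=g(k)$, and $\tau_g^{(k)}=0$ otherwise. This schedule is neither simultaneous nor cyclic. Theorem 1(b) gives a realization, with rows scaled to unit length, and a point $w$ whose run is bounded and not asymptotically periodic.

We make the rows within each group orthogonal by a standard dilation (cf. [15]). Let $A_gx\le b_g$ be the inequalities of $G_g$. By (3.1), the matrix $\operatorname{diag}(1/\sigma_i)_{i\in G_g}-A_gA_g^t$ is positive semidefinite. Let $D_g$ be its symmetric square root, and define
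$$C_g=\{(x,y_1,\dots,y_s)\mid A_gx+D_gy_g\le b_g,\quad y_{g'}=0\text{ for }g'\ne g\}. \tag{5.1}$$
The normals $\hat a_i$ of these inequalities are mutually orthogonal, and $\|\hat a_i\|^2=1/\sigma_i$. They are also orthogonal to the normals of the equations.

Start at $X^{(0)}=(w,0,\dots,0)$. Before every use of $C_g$ we have $y_g=0$, because the preceding set, if any, is a different one. Suppose inductively that $Y_g$ is $\sum_{i\in G_g}z_i\hat a_i$ plus a vector in the coordinates $y_{g'}$, $g'\ne g$. By orthogonality, the projection gives the new coefficients
$$\tilde z_i=[z_i+\sigma_i(\langle a_i,x\rangle-b_i)]^+ .$$
It changes $x$ by $-A_g^t(\tilde z-z)$ and sets $y_g=-D_g(\tilde z-z)$. Thus the $x$-component of Dykstra's iterates is exactly the run of (2.1).

The increments $\tilde z-z$ are bounded because $x$ is, so $\{X^{(k)}\}$ is bounded. Intersecting each $C_g$ with a cube containing this sequence changes none of the projections that occur. ∎

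The groups in Theorem 1 contain many rows which are processed together. The failure also occurs for the original method, with one row at a time.

COROLLARY. *There is a system of $m$ inequalities on which Hildreth's method, with $w=0$, $z^{(0)}=0$, unit relaxation and the repeated symmetric sweep $1,2,\dots,m,m-1,\dots,2$, produces a bounded sequence $\{x^{(k)}\}$ that is not asymptotically periodic.*

*Proof.* Take the polyhedra (5.1) for the order $1,2,3,2$. List the constraints of $C_1$, then those of $C_2$, then those of $C_3$. Write each scalar equation $\xi=0$ as the two adjacent inequalities $\xi\le0$ and $-\xi\le0$.

If such a pair has multipliers $z,z'\ge0$, its two steps send $\xi$ to $\xi'=\min\{\xi+z,0\}$ and then to $\max\{\xi'-z',0\}=0$. The reverse order also gives $0$. By orthogonality, a pass through the rows of $C_g$ in either direction therefore moves the point exactly as Dykstra's step does. A second pass, whole or partial, made immediately afterwards changes nothing.

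So the Dykstra iterates of Theorem 3 appear at four fixed positions of each sweep, and the sequence is not asymptotically periodic. The intermediate points are bounded, since a step moves the point by at most its distance from the current hyperplane. A translation makes $w=0$. ∎

REMARK 4. The dimension and the number of rows in our examples depend on the schedule, and we have not tried to make them small. We do not decide whether, for one fixed system and control, sufficiently strong underrelaxation restores cyclic convergence.
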